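# Certifying Hidden Variables in Noisy-Or Networks using Signed Lévy Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a unique factorization theorem for bipartite noisy-or networks with a hidden top layer. Consider a network whose $n$ latent variables have priors in $[p_{min},1-p_{min}]$, have comparable numbers of noisy children, and are pairwise separated on a constant fraction of them. If each has order $\log(n/p_{min})$ children, then no other noisy-or network has the same distribution. The competing network may have any number of latent variables, any graph and any parameters. When all priors are at most $1/2$, the numbers of children need not be comparable. The logarithmic bound is optimal, and in particular quartets do not suffice. The theorem is stable, and yields a finite-sample test that certifies proposed latent variables without faithfulness, genericity or minimality assumptions on the network that generated the data.

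## 1 Introduction

We ask when a latent variable that has been found in data must really exist. Our setting is the bipartite noisy-or network, where hidden variables are interpreted as diseases or other causes of the observations. Jernite, Halpern & Sontag (2013) showed that three observed variables may fail to distinguish one hidden parent from two, and designed a test on four. Every variable their algorithm discovers is correct, provided that the unknown network is *rank-testable*. Other guarantees assume pure children, random weights, or a bound on the number of latent variables.

These assumptions concern the network that one is trying to find, and the data need not reveal their failure. We show that a singly-coupled quartet whose parent has prior at most $1/17$ has exactly the distribution of a network in which that parent does not exist.

Our main result is that such assumptions can be dropped once the latent variables have logarithmically many children. We give an explicit separation condition under which a network $G$ is the only noisy-or network with its distribution. The condition is imposed on $G$ alone. It allows arbitrary overlap between sets of children, and exponentially more latent than observed variables. The result has two uses:

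- If $G$ is the output of a learning algorithm, the condition can be checked by inspection. A good fit to fresh data then proves that the latent variables of $G$ are present in whichever noisy-or network generated the data.
- If $G$ is the truth, every sufficiently accurate fit recovers it, however overparameterized the fit is.

The proof uses two techniques. The first is a *cost* for each latent variable, whose total is determined by the observed distribution. The cost is essentially concave in the prior odds, and we show that a separated network is the unique cheapest way to produce its own moments. The second is a conditioning argument that rules out competitors with large priors.

**Related work.** Kearns & Mansour (1998) recover the structure under bounded fan-in, identical priors and restricted weights, and exhibit different networks with equal distributions. Halpern & Sontag (2013) learn the parameters of a known structure. Arora *et al.* (2017) approximately recover networks with random weights and small priors. They expand the pointwise mutual information in a power series, and our Eq. 3 is the same kind of expansion.

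Gu (2025) identifies the graph, for a wider class of models, when every latent variable has two pure children. Gordon *et al.* (2023) prove local identifiability for a fixed number of latent variables. Each of these results compares networks within a restricted class. We know of no earlier uniqueness theorem that holds against all noisy-or networks. Buhai *et al.* (2020) observe empirically that overparameterized noisy-or fits tend to contain the true latent variables. For other causal models with hidden confounders, Robins *et al.* (2003) and Genin (2021) prove negative results on uniform error control.

Our theorem is in the spirit of the decomposition theorems of Cramér and Raikov (Linnik & Ostrovskii, 1977), with unions of random sets in place of sums. Union-infinitely divisible random sets go back to Matheron (1975), and signed Lévy measures are studied by Lindner *et al.* (2018). Forsström *et al.* (2024) investigate which binary processes, including mixtures of product measures, are unions of Poisson families of sets. Proposition 1 is a criterion of that kind.

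**Background.** A network $G$ has a set $\mathcal O$ of $m$ observed variables and finitely many independent binary latent variables. A latent variable $V$ is on with probability $p_V$, in which case it activates each $a\in\mathcal O$ independently with probability $1-f_{V,a}$. Each $a$ is also activated by a leak with probability $\nu_a<1$. The children of $V$ are the $a$ with $f_{V,a}<1$.

A latent variable with prior 0 or 1, or with fewer than two children, can be deleted or absorbed into the leaks. We exclude such variables, and we identify networks that differ by a relabeling of the latent variables.

Write $r_V=p_V/(1-p_V)$ for the *odds*, $f_V^S=\prod_{a\in S}f_{V,a}$, and $F_V(S)=\log(1+r_Vf_V^S)$. The negative moment $N_G(S)$ is the probability that all of $S$ is off. It satisfies

$$\log N_G(S)=\sum_{a\in S}\log(1-\nu_a)+\sum_V\big(F_V(S)-F_V(\emptyset)\big).\tag{1}$$

**Subtracting off and conditioning.** A known latent variable can be removed from Eq. 1 (Halpern & Sontag, 2013). Conditioning on a set $B$ being off gives a noisy-or network on $\mathcal O\setminus B$ with the same failure probabilities and with odds $r_Vf_V^B$. Jernite *et al.* use this fact in their extending step.

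**The signed Lévy measure.** For $A\subseteq\mathcal O$ define

$$\mu_V(A)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}F_V(\mathcal O\setminus T),\quad\text{so that}\quad \mu_V\{A:A\cap S=\emptyset\}=F_V(S).\tag{2}$$

The value $\mu_V(A)$ vanishes unless $A$ consists of children of $V$. We extend quantities defined for one latent variable to collections by summing, so $\mu_G=\sum_V\mu_V$. For $|A|\ge2$, Eq. 1 shows that $\mu_G(A)$ is obtained from Eq. 2 by replacing $F_V$ with $\log N_G$. It is therefore determined by the observed distribution.

Let $Y_k$ be the union of the first $k$ of a sequence of independent copies of the set that $V$ activates when it is on. We call $Y_1\subseteq Y_2\subseteq\cdots$ the *chain* of $V$. If $r=r_V\le1$, expanding the logarithm gives, for any family $R$ of sets,

$$\mu_V(R)=\sum_{k\ge1}\frac{(-1)^{k+1}r^k}{k}P(Y_k\in R).\tag{3}$$

Call $R$ *convex* if it contains every set lying between two of its members. The chain visits a convex family during an interval of times, so bounded convergence gives

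$$\mu_V(R)=E\sum_{k:\,Y_k\in R}\frac{(-1)^{k+1}r^k}{k}.\tag{4}$$

The inner sum is at most its first term in absolute value.

## 2 Structure certification

A rare cause with few children cannot be certified by any method.

**Proposition 1.** *Suppose that $r_U\prod_a(1+f_{U,a})\le1$, where the product is over the children of $U$. Then $U$ can be replaced, without changing the distribution, by leaks and by latent variables whose edges all have failure probability 0.*

The condition holds whenever $U$ has at most $\log_2(1/r_U)$ children. It also holds for up to eleven children with prior $0.25$ and failure probability $0.1$, the values used in the experiments of Jernite *et al.* Given data from the replacement network, a quartet test would report $U$. This does not contradict their theorem, since the replacement violates its assumptions.

We therefore use a larger set $W\subseteq\mathcal O$, called a *window*. A latent variable *couples* $W$ if it has at least two children in $W$. Let $\mathcal U$ be the set of latent variables of $G$ that couple $W$, and let $n=|\mathcal U|\ge1$. Fix $\gamma\in(0,1/4]$.

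**Definition 1.** *The window $W$ is $(\gamma,s)$-separating for $G$ if:*

1. *each $U\in\mathcal U$ has a set $I_U\subseteq W$ of $s$ children with $f_{U,a}(1-f_{U,a})\ge\gamma$;*
2. *each ordered pair $U\ne U'$ in $\mathcal U$ has a set $I_{U,U'}\subseteq W$ of $s$ variables with $f_{U,a}\le f_{U',a}-\gamma$.*

*It is **balanced** if, in addition, each $U\in\mathcal U$ has at most $s/\gamma$ children in $W$, and $f_{U,a}\ge\gamma$ for all $a\in W$.*

We call the $n^2$ sets $I_U$ and $I_{U,U'}$ the *test sets*. All proofs are given in the supplementary material.

### 2.1 The cost of a latent variable

Let $R_*=\{A:|A\cap W|\ge2\}$. The *cost* of $V$ on $W$ is

$$c_W(V)=\mu_V(R_*)=F_V(\emptyset)-F_V(W)-\sum_{a\in W}\big(F_V(W\setminus a)-F_V(W)\big).\tag{5}$$

Networks with the same distribution have the same total cost. Dropping the index $V$ from the parameters, for distinct $a,b\notin S$ and $v=rf^S$ put

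$$\psi_V(a,b|S)=\mu_V\{A:a,b\in A,\ A\cap S=\emptyset\}=\log\Big(1+\frac{v(1-f_a)(1-f_b)}{(1+vf_a)(1+vf_b)}\Big).\tag{6}$$

This is the contribution of $V$ to the logarithm of the conditional pointwise mutual information. Let $a^*\in W$ have the smallest failure probability, and put $\lambda=-\log f^{W\setminus a^*}$.

**Lemma 1.** *If $S\cup\{a,b\}\subseteq W$, then $0\le\psi_V(a,b|S)\le c_W(V)\le\log(1+r)$. The cost is positive exactly when $V$ couples $W$. With $\phi(t)=\log(1+re^{-t})$,*

$$c_W(V)\ge\int_0^\lambda t\,\phi''(t)\,dt\ge\log(1+r)-r(1+\lambda)e^{-\lambda}.$$

*If $r\le1$, then also $c_W(V)\ge r\min(\lambda,1)^2/16$.*

### 2.2 Forcing the latent variables

Let $M_U(I)=\sum_{a\in I}(1-f_{U,a})$. The *region* $R_U$ consists of the sets $A\subseteq\mathcal O$ such that $A\cap W$ contains at most one non-child of $U$ and

$$\big||A\cap I|-M_U(I)\big|\le\gamma s/4\quad\text{for every test set }I.$$

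Put $R_{U,a}=\{A\in R_U:a\notin A\}$. The *test families* $R_*$, $R_U$ and $R_{U,a}$ are all convex.

Let $\zeta=e^{-\gamma^2s/32}$. An arbitrary latent variable $V$ is *attached* to $U$ if $P(Y_1\in R_U)>\zeta$. Let $y_U(V)$ be the largest of $|\mu_V(R_U)|$ and the values $|\mu_V(R_{U,a})|$.

**Lemma 2.** *Suppose that $|\mathcal O\setminus W|\le1$, that $n\zeta\le1/100$, and that $\gamma s$ exceeds a sufficiently large absolute constant. Let $V$ have odds $r\le1$.*

*(a) If $V$ is attached to $U$, then it is attached to no other member of $\mathcal U$, and*

$$y_U(V)\le r,\qquad\sum_{U'\ne U}y_{U'}(V)\le n\zeta r,\qquad c_W(V)\ge\log(1+r)-\zeta r.$$

*(b) If $V$ is unattached, then $\sum_Uy_U(V)\le0.8\,c_W(V)$.*

The network $G$ puts mass about $r_U$ on $R_U$, at cost about $\log(1+r_U)$. A competitor must supply the same masses at the same total cost. By Lemma 2 it gains almost nothing by serving several regions with one variable. By concavity it pays extra for serving one region with several variables. This forces approximate agreement with $G$, and a contraction argument makes the agreement exact.

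### 2.3 Removing the bound on the priors

Eq. 3 requires odds at most 1. To handle larger odds, we condition on a small part of $W$ being off, which makes the total cost tiny. A competing variable whose odds still exceed 1 is then controlled by its mass on pairs,

$$\pi_W(V)=\sum_{\{a,b\}\subseteq W}\psi_V(a,b\,|\,W\setminus\{a,b\}).$$

This quantity is nonnegative, and it is exponentially small for the latent variables of $G$.

**Lemma 3.** *For any window $W$, if $r_V\ge1$ and $c_W(V)<1/20$, then $c_W(V)\le18|W|\,\pi_W(V)$.*

## 3 Uniqueness and sample complexity analysis

**Theorem 1.** *For every $\gamma$ there is a constant $C$ with the following property. Let $W$ be $(\gamma,s)$-separating for $G$, let the priors in $\mathcal U$ lie in $[p_{min},1-p_{min}]$, and suppose that*

$$s\ge C\log(n/p_{min}).$$

*Let $H$ be a noisy-or network with any number of latent variables. Assume either that*

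*(a) $W$ is balanced for $G$, or*

*(b) all priors of $G$ and $H$ are at most $1/2$.*

*If $H$ and $G$ have the same distribution, then the latent variables of $H$ that couple $W$ are exactly those of $G$, with the same priors and the same failure probabilities on all of $\mathcal O$. In particular, if $W=\mathcal O$ then $H=G$.*

In case (a), nothing is assumed about $H$. Proposition 1 shows that the term $\log(1/p_{min})$ is necessary. So is the term $\log n$.

**Proposition 2.** *For every $s$ there are two different networks with the same distribution, each with $16^s$ latent variables and priors in $[1/5,1/3]$, for both of which $\mathcal O$ is $(1/200,s)$-separating and balanced.*

Theorem 1 is the case of zero error in a stability theorem.

**Definition 2.** *$H$ is $\epsilon$-close to $G$ on $W$ if it has distinct latent variables $V_U$, $U\in\mathcal U$, whose odds and failure probabilities are all within $\epsilon$ of those of $U$, and its other latent variables have total cost at most $\epsilon$ on $W$.*

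By Lemma 1, those other variables together contribute at most $\epsilon$ to any log pointwise mutual information within $W$. Let $D$ be the largest number of children that a member of $\mathcal U$ has in $W$, and let $q=\min_xN_G(W\cup\{x\})$.

**Theorem 2.** *Let $G$, $W$ and $H$ be as in Theorem 1, but with possibly different distributions. There are a number*

$$K=\Big(\frac{nm2^D}{p_{min}\,q}\Big)^{O_\gamma(1)}$$

*and a family $\mathcal S$ of at most $K$ sets, each contained in some $W\cup\{x\}$, with the following property. If*

$$\Delta=\max_{S\in\mathcal S}|\log N_H(S)-\log N_G(S)|\le1/K,$$

*then $H$ is $K\Delta$-close to $G$ on $W$. The family does not depend on $H$, and can be constructed in expected time polynomial in $K$ and the size of $G$.*

> **Algorithm 1** CERTIFY
>
> **Input:** a candidate $G$ and window $W$ as in Theorem 1, and $\epsilon,\delta\in(0,1)$.
>
> 1. Construct $\mathcal S$ and set $\theta=\epsilon q/(4K)$.
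> 2. Estimate each negative moment $\hat N(S)$, $S\in\mathcal S$, from $\lceil2\theta^{-2}\log(2K/\delta)\rceil$ fresh samples.
> 3. Accept if $|\hat N(S)-N_G(S)|\le\theta$ for all $S\in\mathcal S$.

**Theorem 3.** *Let the samples come from any noisy-or network $H$. If $W$ is not balanced, assume that all priors of $G$ and $H$ are at most $1/2$. With probability at least $1-\delta$, both of the following hold:*

- *if CERTIFY accepts, then $H$ is $\epsilon$-close to $G$ on $W$;*
- *if $|N_H(S)-N_G(S)|\le\theta/2$ for all $S\in\mathcal S$, then CERTIFY accepts.*

The sample size depends only on the candidate, $\epsilon$ and $\delta$. The guarantee is therefore uniform over true networks of every size.

## 4 Examples

**Singly-coupled tuples.** Suppose that $U$ is the only latent variable coupling a set $W$ of $s$ of its children, whose failure probabilities lie in $[f_{min},f_{max}]\subset(0,1)$. Then $n=1$, and $W$ is separating and balanced with $\gamma=f_{min}(1-f_{max})$. Hence $s=O(\log(1/p_{min}))$ children force $U$, however large the rest of the network is.

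If every observed variable is off with probability at least $n_{min}$, then $q\ge n_{min}^{s+1}$, because Eq. 6 is nonnegative. CERTIFY then takes polynomial time for fixed $f_{min}$, $f_{max}$ and $n_{min}$.

Now suppose that the latent variables can be ordered so that each has such a tuple once its predecessors are removed. Theorem 1(a) finds the first variable in any competitor, and we subtract it from both networks and repeat. At the end the competitor has total cost zero, so no latent variable remains. Thus quartet-learnability, with logarithmic tuples in place of quartets, implies uniqueness among all noisy-or networks.

**Arbitrary graphs.** Take any bipartite graph with $n$ latent variables and priors in $[p_{min},1-p_{min}]$. Draw the failure probabilities of its edges independently from a fixed distribution on $(0,1)$ that is not a point mass. For small enough $\gamma$, each child of $U$ qualifies for $I_U$, and for any given $I_{U,U'}$, with probability at least $\gamma$. These events are independent across children.

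By Chernoff and union bounds, $O(\log(n/(p_{min}\delta)))$ children per latent variable make $\mathcal O$ separating, with the required $s$, with probability $1-\delta$. If the distribution is bounded away from 0 and the out-degrees are within a constant factor of each other, then $\mathcal O$ is also balanced for a suitable $\gamma$. This includes complete bipartite graphs with $2^{\Omega(m)}$ latent variables.

A random subset of a balanced window gives one with $D=O(\log(n/p_{min}))$, at the price of replacing $\gamma$ by $\gamma/4$. If the priors and leaks are at most $1/2$ and sum to $O(\log n)$, then $q\ge n^{-O(1)}$ and CERTIFY is again polynomial.

**Overparameterized fits.** Let $G$ be the truth, with $\mathcal O$ a balanced window satisfying Theorem 1. By Theorem 2, any fitted network within total variation distance $\epsilon q/(2K)$ of $G$, for $\epsilon<1$, is $\epsilon$-close to it. Consistent density estimation therefore recovers the latent variables with no bound or penalty on their number.

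## 5 Conclusion

Within the noisy-or model, logarithmically many separating children make a hidden cause a consequence of the observed distribution, and fewer may not. Our results certify a candidate network and do not provide a new way of searching for one. They still assume the noisy-or form with independent causes, and the constants in the proofs are large.

Two questions remain open. One is whether unbalanced windows force their latent variables when priors may exceed $1/2$. The other is whether the threshold in Proposition 1 is asymptotically sharp for a single cause.

# Supplementary Material

## A Non-identifiability with few children

**Proof of Proposition 1.** The hypothesis implies $r\le1$. For a nonempty set $A$ of children, Eq. 3 gives $\mu_U(A)=\sum_k(-1)^{k+1}t_k$, where

$$t_k=\frac{r^k}{k}\prod_{a\in A}(1-f_a^k)\prod_{a\notin A}f_a^k.$$

Since $1-f^{k+1}\le(1+f)(1-f^k)$, we have $t_{k+1}\le t_k$. Hence $\mu_U(A)\ge0$.

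For each such $A$, introduce a latent variable with prior $1-e^{-\mu_U(A)}$ that activates exactly $A$. Absorb the singletons into the leaks. By Eq. 2, these variables leave a set $S$ untouched with probability

$$\exp\big(-\mu_U\{A:A\cap S\ne\emptyset\}\big)=\exp\big(F_U(S)-F_U(\emptyset)\big),$$

just as $U$ does. The negative moments determine the distribution. ∎

**Proof of Proposition 2.** Let $\ell=2s$. A Hamming ball of radius less than $s$ in $\{1,\dots,64\}^\ell$ contains at most $2^\ell64^s=16^\ell$ words. We can therefore greedily choose $n=4^\ell$ words at pairwise distance at least $s$.

Take $m=2\ell$. Give the latent variable of a word $u$ prior $1/4$ and failure probabilities $1/4+u_i/128$ and $3/4-u_i/128$, for $1\le i\le\ell$. The window $\mathcal O$ is $(1/200,s)$-separating and balanced throughout an open neighborhood of these parameters. If the neighborhood is small, no two of its points differ by a relabeling. Its dimension exceeds $2^m=n$, so by invariance of domain the map from parameters to distributions is not injective on it. ∎

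## B Bounds on the cost

**Proof of Lemma 1.** Order $W$, and classify the sets in $R_*$ by their first two elements in $W$. This gives

$$c_W(V)=\sum_{a<b}\psi_V(a,b|S_{ab}),\qquad S_{ab}=\{x\in W:x<b,\ x\ne a\}.\tag{7}$$

All terms are nonnegative by Eq. 6, and any prescribed $\psi_V(a,b|S)$ occurs for some ordering. Placing two children first shows that a coupling variable has positive cost. A non-coupling variable has no mass on $R_*$. The bound $c_W(V)\le\log(1+r)$ follows from Eq. 5, since $F_V$ is nonnegative and decreasing.

For the lower bounds, assume by continuity that all $f_a>0$. Put $w_a=-\log f_a$ and $\Lambda=\sum_{a\in W}w_a$. Eq. 5 becomes

$$c_W(V)=\phi(0)-\phi(\lambda)-\sum_{a\ne a^*}\big(\phi(\Lambda-w_a)-\phi(\Lambda)\big).$$

The function $\phi$ is convex and decreasing, and $\Lambda-w_a\ge\lambda$. Each summand is thus at most $w_a|\phi'(\lambda)|$, and

$$c_W(V)\ge\phi(0)-\phi(\lambda)+\lambda\phi'(\lambda)=\int_0^\lambda t\phi''(t)\,dt.$$

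Both $\phi(\lambda)$ and $|\phi'(\lambda)|$ are at most $re^{-\lambda}$, which gives the second inequality. If $r\le1$, then $\phi''(t)\ge re^{-t}/4$. The last claim follows from $\int_0^ute^{-t}dt\ge(1-2/e)u^2\ge u^2/4$ for $u\le1$. ∎

**Proof of Lemma 3.** Put $z=re^{-\lambda}$. If $z<1/2$, then $[0,\lambda]$ contains $[\log r,\log 2r]$, on which $\phi''\ge2/9$. Lemma 1 would give $c_W(V)\ge(\log2)^2/9>1/20$. Hence $z\ge1/2$.

Use Eq. 7 with $a^*$ last. The terms with $b=a^*$ are terms of $\pi_W(V)$. For $b\ne a^*$, the odds $v$ in Eq. 6 satisfy $vf_af_b\ge z$, so

$$\psi_V(a,b|S_{ab})\le\frac{(1-f_a)(1-f_b)}{vf_af_b}\le\frac{(1-f_a)(1-f_{a^*})}{z}.$$

For the pair $(a,a^*)$ we have $v=z/f_a$, so

$$\psi_V(a,a^*|S_{aa^*})\ge\log\Big(1+\frac{z(1-f_a)(1-f_{a^*})}{(1+z)^2}\Big)\ge\frac{(1-f_a)(1-f_{a^*})}{18z}.$$

Here we used $1+z\le3z$ and $\log(1+u)\ge u/2$ on $[0,1]$. Each term $(a,b)$ is therefore at most 18 times the term $(a,a^*)$. Summing proves the lemma. ∎

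## C Mass of the test families

In this section $|\mathcal O\setminus W|\le1$ and $c=c_W$. We use three facts.

**(F1)** For any chain, any $k$ and any test set $I$, Hoeffding's inequality bounds by $\zeta$ the probability that $|Y_k\cap I|$ exceeds its mean by at least $\gamma s/8$. The same holds for the lower tail.

**(F2)** Every $A\in R_U$ has $|A\cap W|\ge3\gamma s/4$, because $M_U(I_U)\ge\gamma s$.

**(F3)** For $U\ne U'$, no set in $R_U$ is contained in a set in $R_{U'}$, because $M_U(I_{U,U'})\ge M_{U'}(I_{U,U'})+\gamma s$. So the regions are disjoint, and a chain visits at most one of them.

**Proof of Lemma 2(a).** Attachment and (F1) imply $E|Y_1\cap I|\ge M_U(I)-3\gamma s/8$ for every test set $I$. Take $I=I_{U,U'}$. If the chain ever visits $R_{U'}$, then

$$|Y_1\cap I|\le M_{U'}(I)+\gamma s/4\le M_U(I)-3\gamma s/4.$$

This has probability at most $\zeta$. Hence $V$ is not attached to $U'$, and Eq. 4 gives $y_{U'}(V)\le\zeta r$ and $y_U(V)\le r$.

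Taking $I=I_U$ gives $\lambda\ge5\gamma s/8-1\ge\gamma s/2$. Then $(1+\lambda)e^{-\lambda}\le e^{-\lambda/2}\le\zeta$, and Lemma 1 gives the bound on the cost. ∎

**Proof of Lemma 2(b).** Let $\kappa$ be the first time at which the chain lies in a region, with $\kappa=\infty$ if there is none. By (F3) and Eq. 4,

$$\sum_Uy_U(V)\le r\,E[1/\kappa].$$

*Case $\lambda\ge5$.* Since $V$ is unattached, $E[1/\kappa]\le n\zeta+1/2\le0.51$. Lemma 1 gives $c(V)\ge r(\log2-6e^{-5})\ge0.65r$, which suffices.

*Case $1/8\le\lambda\le5$.* We have $E|Y_k\cap W|\le1+5k$. By (F2) and Markov's inequality, for every $k$,

$$E[1/\kappa]\le\frac1k+\frac{1+5k}{3\gamma s/4}.$$

Thus $E[1/\kappa]=O((\gamma s)^{-1/2})$, while $c(V)\ge r/1024$ by Lemma 1. This suffices when $\gamma s$ is large.

*Case $\lambda<1/8$.* If $\lambda=0$, then $V$ does not couple $W$ and there is nothing to prove. Otherwise put $W'=W\setminus a^*$. Consider signed measures on the subsets of $W'$, with product $\delta_A*\delta_B=\delta_{A\cup B}$ and submultiplicative norm

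$$\|\xi\|=\sum_A|\xi(A)|(2\lambda)^{-|A|}.$$

Let $Q$ be the law of $Y_1\cap W'$. Then $\|Q\|=\prod_{a\in W'}\big(f_a+\frac{1-f_a}{2\lambda}\big)\le e^{1/2}$, and

$$\|Q-\delta_\emptyset\|=\|Q\|+1-2e^{-\lambda}<1.$$

For $0\le\rho\le r$, the power series for $\log\big(\delta_\emptyset+\frac{\rho}{1+\rho}(Q-\delta_\emptyset)\big)$ therefore converges to a measure $L_\rho$ with $\|L_\rho\|\le\log(1+\rho)\le r$. Each map $\xi\mapsto\sum_{A\subseteq T}\xi(A)$ is multiplicative, so it sends $L_\rho$ to $\log(1+\rho f^{W'\setminus T})-\log(1+\rho)$. Hence, on nonempty sets, $L_\rho$ is the Lévy measure on $W'$ of a latent variable with odds $\rho$ and failure probabilities $f$.

Let $\mathcal E=\mathcal O\setminus W'$, which has at most two elements. For nonempty $A'\subseteq W'$ and $E'\subseteq\mathcal E$, Eq. 2 gives

$$\mu_V(A'\cup E')=\sum_{T\subseteq E'}(-1)^{|E'\setminus T|}L_{rf^{\mathcal E\setminus T}}(A').$$

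There are at most nine pairs $T\subseteq E'$. By (F2), every set in a region has at least seven elements in $W'$. As the regions are disjoint,

$$\sum_Uy_U(V)\le9r(2\lambda)^7\le0.8\,r\lambda^2/16\le0.8\,c(V).\qquad∎$$

The next lemma shows that, near $U$, the masses of the test families follow simple formulas. For a latent variable $V=(r,f)$ define

$$\iota_U(V;R_*)=\log(1+r),\qquad\iota_U(V;R_U)=r,\qquad\iota_U(V;R_{U,a})=rf_a,$$

and set $\iota_U(V;R)=0$ for the other test families. Put $e_U(V;R)=\mu_V(R)-\iota_U(V;R)$ and $\eta=3n^2\zeta$. Let $d(U,V)$ be the $\ell_\infty$ distance between $(r_U,f_U)$ and $(r_V,f_V)$.

**Lemma 4.** *Suppose that $\gamma s\ge8$ and $r_U,r_V\le1$, and write $d=d(U,V)$. For every test family $R$,*

$$|e_U(U;R)|\le2\eta,\qquad|e_U(V;R)-e_U(U;R)|\le3(m+1)(\eta+2md)\,d.$$

**Proof.** Call a chain *regular* if $Y_1$ consists of children of $U$, if $\big||Y_1\cap I|-M_U(I)\big|\le\gamma s/8$ for every test set, and if $|Y_2\cap I_U|\ge M_U(I_U)+\gamma s/2$. For the chain of $U$,

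$$E|Y_2\cap I_U|=M_U(I_U)+\sum_{a\in I_U}f_{U,a}(1-f_{U,a})\ge M_U(I_U)+\gamma s.$$

By (F1), this chain is irregular with probability at most $\eta$. Regularity depends only on the first two activated sets. By coupling, the probability of irregularity is at most $\eta+2md$ everywhere on the segment from $U$ to $V$.

Suppose that the chain is regular and that $A$ differs from $Y_k$ in at most one element. Then $A\in R_*$; $A\in R_U$ exactly when $k=1$; and $A\notin R_{U'}$ for $U'\ne U$, by the count on $I_{U,U'}$. So on regular chains the inner sum of Eq. 4 equals $\log(1+r)$, $r$, $r\mathbf 1(a\notin Y_1)$ or $0$, according to the family. These expressions have expectation $\iota_U$. They and the inner sum are bounded by 1 in absolute value, which proves the first claim.

For $r<1$, differentiating Eq. 3 term by term gives

$$\partial_r\mu_V(R)=E\sum_k(-r)^{k-1}\mathbf 1(Y_k\in R),$$

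$$\partial_{f_b}\mu_V(R)=E\sum_k(-1)^{k+1}r^kf_b^{k-1}\big[\mathbf 1(Y_k\setminus b\in R)-\mathbf 1(Y_k\cup b\in R)\big].$$

Each indicator selects an interval of values of $k$, so the two inner sums are bounded in absolute value by 1 and 2 respectively. On regular chains the first equals $1/(1+r)$, $1$, $\mathbf 1(a\notin Y_1)$ or $0$. The second equals $r$ if $R=R_{U,b}$, and $0$ otherwise. The expectations of these expressions are the partial derivatives of $\iota_U$.

Every partial derivative of $e_U$ is therefore at most $3(\eta+2md)$ in absolute value along the segment. This extends to $r=1$ by continuity. Integrating along the segment proves the second claim. ∎

## D Stability and sample complexity

### D.1 Odds at most one

**Lemma 5.** *There are absolute constants $C_1,C_2\ge2$ for which the following holds. Let $|\mathcal O\setminus W|\le1$ and $p\le1/2$. Let $W$ be $(\gamma,s)$-separating for $G$, with $r_U\in[p,1]$ for $U\in\mathcal U$ and $s\ge C_1\gamma^{-2}\log(nm/p)$. Let $H$ be a finite collection of latent variables with odds at most 1, such that*

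$$|\mu_H(R)-\mu_G(R)|\le\epsilon\le(p/nm)^{C_2}$$

*for every test family. Then each $U$ has a unique attached variable $V_U$ of largest odds in $H$. If $J$ is the collection of the remaining variables, then*

$$\max_Ud(U,V_U)=O(n\epsilon/p^2),\qquad c_W(J)=O(n\epsilon/p).$$

Note that $V_U$ depends only on the odds and on the failure probabilities within $W$.

**Proof.** Take $C_2$ large. Then take $C_1$ so large that $2n\eta\le(p/nm)^{C_2}$ and Lemmas 2 and 4 apply. Variables that do not couple $W$ have no mass on any test family, so we ignore them. Write $c=c_W$.

*Step 1: approximate agreement.* Put $\alpha=\epsilon+2n\eta$. Lemmas 1 and 4 give

$$|\mu_H(R_U)-r_U|\le\alpha,\quad|\mu_H(R_{U,a})-r_Uf_{U,a}|\le\alpha,\quad c(H)\le\sum_U\log(1+r_U)+\alpha.\tag{8}$$

Let $t_U$ be the total odds of the variables attached to $U$, and let $c_0$ be the total cost of the unattached variables. Let $z_U$ be the sum of $y_U(V)$ over all $V$ not attached to $U$. An attached variable costs at least half its odds, so $\sum_Ut_U\le2n$. Lemma 2 now gives

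$$r_U\le t_U+z_U+\alpha,\qquad\sum_Uz_U\le0.8c_0+\alpha.$$

The following two quantities are therefore nonnegative:

$$g_U=\sum_{V\text{ attached to }U}\log(1+r_V)-\log(1+t_U),\qquad g'_U=\log\frac{1+t_U}{1+r_U}+z_U+\alpha.$$

By Lemma 2(a), $c(H)\ge c_0+\sum_U\big(g_U+\log(1+t_U)\big)-\alpha$. Comparing this with Eq. 8 yields

$$0.2c_0+\sum_U(g_U+g'_U)\le(n+3)\alpha.$$

Consequently $z_U$, $g_U$ and $|t_U-r_U|$ are all $O(n\alpha)$. In particular $t_U\in[p/2,2]$, so some variable is attached to $U$.

Let $V_U$ be such a variable of largest odds $\rho_U$, and put $\sigma_U=t_U-\rho_U$. Over the variables attached to $U$,

$$\prod_V(1+r_V)\ge1+t_U+\tfrac12\Big(t_U^2-\sum_Vr_V^2\Big)\ge1+t_U+\tfrac12t_U\sigma_U.$$

Hence $g_U\ge p\sigma_U/24$, and $\sigma_U=O(n\alpha/p)$. It follows that $V_U$ is unique, that $|\rho_U-r_U|=O(n\alpha/p)$, and that $\rho_U\ge p/2$. Moreover, $\mu_{V_U}$ and $\mu_H$ differ by at most $\sigma_U+z_U$ on $R_U$ and on each $R_{U,a}$. Thus

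$$\mu_{V_U}(R_U)\ge\rho_U-O(n\alpha/p).$$

The inner sum of Eq. 4 equals $\rho_U$ if the chain visits $R_U$ at time 1 only. For every other interval of visits, including the empty one, it is at most $\rho_U-\rho_U^2/6$. So the chain of $V_U$ visits $R_U$ at time 1 only, except with probability $O(n\alpha/p^3)$. By Eq. 4 again,

$$\mu_{V_U}(R_{U,a})=\rho_Uf_{V_U,a}+O(n\alpha/p^3).$$

Together with Eq. 8, this gives

$$d:=\max_Ud(U,V_U)=O(n\alpha/p^4).\tag{9}$$

*Step 2: contraction.* Put $\epsilon'=\epsilon+3n(m+1)(\eta+2md)d$. Applying the second part of Lemma 4 to every pair $(U,V_U)$ gives

$$|\rho_U-r_U|\le y_U(J)+\epsilon',\qquad|\rho_Uf_{V_U,a}-r_Uf_{U,a}|\le y_U(J)+\epsilon',\tag{10}$$

$$c(J)\le\sum_U\big(\log(1+r_U)-\log(1+\rho_U)\big)+\epsilon'.\tag{11}$$

Every $V\in J$ satisfies $\sum_Uy_U(V)\le(1+p/4)c(V)$. For unattached $V$ this follows from Lemma 2(b). For attached $V$ we have $r_V=O(n\alpha/p)$, and Lemma 2(a) bounds the ratio by $(1+n\zeta)/(1-r_V/2-\zeta)\le1+p/4$.

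By concavity, $\log(1+r_U)-\log(1+\rho_U)\le|r_U-\rho_U|/(1+p/2)$. Eqs. 10 and 11 therefore imply

$$c(J)\le\frac{1+p/4}{1+p/2}\,c(J)+(n+1)\epsilon'.$$

Hence $c(J)=O(n\epsilon'/p)$, and Eq. 10 gives $d=O(n\epsilon'/p^2)$. Substituting into the definition of $\epsilon'$,

$$\epsilon'\le\epsilon+O\big(n^2m(\eta+2md)/p^2\big)\,\epsilon'.$$

By Eq. 9 and the choice of constants, the coefficient of $\epsilon'$ on the right is at most $1/2$. So $\epsilon'\le2\epsilon$, which proves the lemma. ∎

### D.2 Proof of Theorem 2

We write $K_0$ for a bound of the same form as $K$, which may grow from one use to the next. We choose $K$ last, so that $K_0\Delta$ is as small as required. The family $\mathcal S$ consists of all sets whose negative moments are used below. None of them depends on $H$.

**Reductions.** It suffices to find distinct $V_U$ with $d(U,V_U)\le K_0\Delta$. Indeed, Eq. 5 gives $|c_W(H)-c_W(G)|\le2m\Delta$ and shows that $c_W$ is $O(m^2/p_{min})$-Lipschitz near each $U$. The remaining variables then have total cost

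$$c_W(H)-\sum_Uc_W(V_U)\le K_0\Delta.$$

To find the $V_U$, replace $W$ by the union of its test sets. This preserves $\mathcal U$, separation and balance, and ensures $w:=|W|\le n^2s$. We write $o(s)$ for a quantity whose ratio to $s$ tends to 0, uniformly, as the constant $C$ of Theorem 1 grows. Then $\log(n(w+1)/p_{min})=o(s)$.

**Case (b).** For each $x\in\mathcal O$, apply Lemma 5 with $p=p_{min}$ to the marginals on $W\cup\{x\}$. A region contains $O(w2^D)$ sets, each of size at most $D+2$. By Eqs. 2 and 5 we may take $\epsilon=O(w4^D\Delta)$. The variables $V_U$ are the same for every $x$, so $d(U,V_U)\le K_0\Delta$.

**Case (a).** The proof has four steps.

*Step 1: splitting the window.* Let $\tau=\gamma^2/50$, and choose a constant $\beta>0$ with

$$8\beta\gamma^{-1}\log(1/\gamma)\le\min\Big(\frac{\tau\gamma^2}{2C_1},\frac{\gamma}{16C_2}\Big).$$

Assign each element of $W$ independently to at most one of three sets $X,B_1,B_2$, with probabilities $\tau,\beta,\beta$. For large $C$, Chernoff and union bounds show that the following hold with probability at least $1/2$:

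- every test set has at least $\tau s/2$ elements in $X$, and at least $\beta s/2$ in each $B_i$;
- every $U\in\mathcal U$ has at most $2\tau s/\gamma$ children in $X$, and at most $2\beta s/\gamma\le s/2$ in each $B_i$.

These conditions can be checked, so we resample until they hold. Put $p=p_{min}\gamma^{4\beta s/\gamma}$. After conditioning on $B_1$, $B_2$ or both being off, the odds of each $U\in\mathcal U$ are at least $p$ and at most $e^{-\gamma\beta s/2}/p_{min}\le1/(50n)$.

By the choice of $\beta$, for large $C$ the window $X$ is $(\gamma,\lceil\tau s/2\rceil)$-separating, meets the size requirement of Lemma 5 for this $p$, and

$$\big(n(w+1)/p\big)^{C_2}\le e^{\gamma s/16}.\tag{12}$$

Consider the test families of the window $X$ on the observed set $X\cup\{x\}$. By Eqs. 2 and 7, the mass of each is a signed sum of at most

$$\Gamma=2(w+1)^24^{2\tau s/\gamma}\le e^{\gamma s/16+o(s)}$$

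terms $\psi(a,b|S)$, with $a,b\in X$ and $S\subseteq X\cup\{x\}$.

*Step 2: eliminating large odds.* Fix $B\in\{B_1,B_2\}$ and put $Z=W\setminus B$. Let $G'$ and $H'$ be the two networks conditioned on $B$ being off. In this step and the next, all quantities refer to the conditioned networks unless stated otherwise.

Call a variable of $H'$ *large* if its odds exceed 1. Let $h$ be the total cost on $Z$ of the large variables, and let $H''$ be the collection of the other variables. The totals of $c_Z$ in $G'$ and $H'$ differ by $O(w^2\Delta)$, and so do the totals of $\pi_Z$. Since $c_Z(G')\le1/50$, we have $c_Z(H')<1/20$. Lemma 3 gives

$$h\le18w\big(\pi_Z(H')-\pi_Z(H'')\big).\tag{13}$$

Put $\omega=(1-\gamma/2)^{s/2-3}\le2e^{-\gamma s/4}$. Each $U$ has at least $s/2$ children in $Z$ with failure probability at most $1-\gamma$. Eq. 6 thus gives $\pi_Z(G')\le nw^2\omega$, and Eq. 13 gives $h=O(nw^3\omega+w^3\Delta)$.

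For $x\in Z$, Lemma 1 shows that the large variables contribute at most $h$ to each term $\psi(a,b|S)$ of Step 1. Hence $G'$ and $H''$ differ on each test family by at most

$$\epsilon=\Gamma(4\Delta+h)\le e^{-3\gamma s/16+o(s)}+K_0\Delta\le e^{-\gamma s/16}.$$

By Eq. 12, Lemma 5 applies for every $x\in Z$. It provides variables $V_U$ in $H''$ whose odds, and whose failure probabilities on $Z$, are within $d=O(n\epsilon/p^2)\le\gamma/2$ of those of $U$.

The function $\pi_Z$ is a signed sum of $O(w^2)$ terms $\log(1+rf^S)$, where $S$ omits at most two elements of $Z$. Along the segment from $U$ to $V_U$, every partial derivative of such a term is at most $\omega$. Therefore $|\pi_Z(V_U)-\pi_Z(U)|=O(w^3\omega d)$. Since $\pi_Z(H'')\ge\sum_U\pi_Z(V_U)$, Eq. 13 improves to

$$h\le O(w^3\Delta)+O\big(n^2w^4\omega\Gamma/p^2\big)(\Delta+h).$$

The last coefficient is at most $e^{-\gamma s/8+o(s)}\le1/2$. We conclude that $h=O(w^3\Delta)$.

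*Step 3: children outside the window.* Let $x\notin W$, and include $\{x\}$ in $\mathcal S$. Adding $x$ to the conditioning set multiplies the fraction in Eq. 6 by

$$\frac{f_x(1+vf_a)}{1+vf_xf_a}\cdot\frac{1+vf_b}{1+vf_xf_b}\le\frac{1+r}{1+rf_x}\le\frac1{N_H(\{x\})}\le\frac2q,$$

where $r\ge v$ denotes the odds of the variable in the original network $H$. Since $\log(1+Lu)\le L\log(1+u)$ for $L\ge1$, the large variables contribute at most $2h/q$ to each term $\psi(a,b|S)$. So Lemma 5 also applies on $X\cup\{x\}$, with $\epsilon=\Gamma(4\Delta+2h/q)$.

For each $i\in\{1,2\}$ we have now found distinct variables $V_U^i$ of $H$ with the following properties, given that $B_i$ is off:

- the odds of $V^i_U$, and its failure probabilities outside $B_i$, are within $K_0\Delta$ of those of $U$;
- the large variables have total cost at most $K_0\Delta$ on $W\setminus B_i$;
- the remaining variables have total cost at most $K_0\Delta$ on $X$.

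*Step 4: combining the two conditionings.* Let $V=V_U^1$, and choose distinct $a,b\in I_U\cap X$. The odds of $V$ given $B_1\cup B_2$ are within $K_0\Delta$ of those of $U$, so they lie in $[p/2,1]$. By Eq. 6, in the original network,

$$\psi_V(a,b|B_1\cup B_2)=\Omega(p\gamma^2).$$

If $V$ were large given $B_2$, Lemma 1 would bound this quantity by $K_0\Delta$, a contradiction. Its odds given $B_2$ therefore also lie in $[p/2,1]$, and $\psi_V(a,b|B_2)=\Omega(p\gamma^2)$. By Lemma 1 again, $V$ is not one of the remaining variables for $i=2$.

Hence $V=V_{U'}^2$ for some $U'$. Its failure probabilities on $X$ are within $K_0\Delta<\gamma/2$ of those of both $U$ and $U'$, so separation forces $U'=U$.

Since $B_1$ and $B_2$ are disjoint, all failure probabilities of $V$ are within $K_0\Delta$ of those of $U$. Finally, $|r_Vf_V^{B_1}-r_Uf_U^{B_1}|\le K_0\Delta$, where $f_U^{B_1}\ge p$ and $r_U\le1/p_{min}$. Eq. 12 and $s\le D$ give $1/p\le2^D$. Dividing by $f_V^{B_1}$ yields $|r_V-r_U|\le K_0\Delta$, as required. ∎

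### D.3 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Apply Theorem 2 with $\Delta=0$. Every $U\in\mathcal U$ occurs in $H$ with identical parameters. The other variables of $H$ have cost zero on $W$, so by Lemma 1 none of them couples $W$. If $W=\mathcal O$, every latent variable couples $W$. The two networks then have the same latent variables, and Eq. 1 shows that their leaks agree. ∎

**Proof of Theorem 3.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat N(S)-N_H(S)|\le\theta/2$ for all $S\in\mathcal S$. On this event the second claim is immediate. If CERTIFY accepts, then $|N_H(S)-N_G(S)|\le3\theta/2$ for all $S\in\mathcal S$. Since $N_G(S)\ge q$, we get $\Delta\le3\theta/q\le\epsilon/K$. Theorem 2 gives the first claim. ∎
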